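# Tight level bounds for the matrix lifting hierarchy of the graph partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sotirov's matrix lifting relaxation of the graph partition problem (GPP) is equivalent to the improved Wolkowicz-Zhao vector lifting relaxation when all parts have the same size. For general sizes we strengthen it by a Lasserre-type hierarchy in the same matrix variable. We prove that for every size vector with $d$ distinct entries, the first level that dominates vector lifting on all weighted graphs is $\Theta(d)$. The worst case on $n$ vertices is therefore $\Theta(\sqrt n)$. For every level $t$ we also construct unweighted instances on which the hierarchy gives the bound zero, while vector lifting certifies that almost all edges are cut.

We further compare level $t$ with the basic Donath-Hoffman eigenvalue bound. For $k$ parts and maximum weighted degree $\Delta$, level $t$ falls short of that bound by at most $60\,n\Delta\sqrt{k/t^3}$. This is best possible up to a constant factor for $k^{1/3}\le t\le ck$, where $c>0$ is an absolute constant.

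**Keywords:** graph partition, matrix lifting, vector lifting, Lasserre hierarchy, moment problem

## 1 Introduction

Let $G$ be a graph on $V=\{1,\dots,n\}$ with nonnegative edge weights, weighted adjacency matrix $A$, and Laplacian matrix $L$. Let $k\ge2$, and let $m_1\ge\dots\ge m_k\ge1$ be integers with sum $n$. The graph partition problem (GPP) asks for a partition of $V$ into parts of these sizes that minimizes the weight of the edges between different parts. We encode a partition by the matrix $Y$ with $y_{ab}=1$ if $a$ and $b$ lie in the same part, and $y_{ab}=0$ otherwise. If $\mathcal Y_m$ denotes the set of these matrices, then the problem is
$$
\text{(GPP)}\qquad \min\{\tfrac12\operatorname{tr}(LY):\ Y\in\mathcal Y_m\}.
$$

Two semidefinite programming (SDP) approaches to the GPP are standard. Vector lifting uses a matrix of order $kn+1$ that is indexed by assignments of vertices to parts. It leads to the relaxation of Wolkowicz and Zhao [22], whose version with nonnegativity constraints is denoted by $\mathrm{GPP_{ZWN}}$. Matrix lifting uses $Y$ alone. It leads to the relaxation of Sotirov [19]:
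$$
(\mathrm{GPP_{RS}})\qquad
\min\Big\{\tfrac12\operatorname{tr}(LY):\ y_{aa}=1\ \ \forall a,\quad \operatorname{tr}(JY)=\sum_i m_i^2,\quad kY-J\succeq0,\quad Y\ge0\Big\}.
$$

It is shown in [19] that $\mathrm{GPP_{ZWN}}$ dominates $\mathrm{GPP_{RS}}$, and that the two are equivalent for equipartitions. In the experiments of [19], matrix lifting is much faster and its bounds are often close. Triangle and independent set inequalities reduce the difference further. Such cuts are also studied in [5, 21]. Equivalences between the two liftings for problems with interchangeable parts are discussed in [14]. For $k=2$, a relaxation of order $n$ that is equivalent to $\mathrm{GPP_{ZWN}}$ is given in [20].

We ask how much $\mathrm{GPP_{RS}}$ must be strengthened, within the variable $Y$, to match $\mathrm{GPP_{ZWN}}$ for general sizes. We measure this by the level of a Lasserre-type hierarchy [15]. Lasserre gaps for partitioning problems in the vertex variables are proved in [10]. For the independent set problem, it is known that a small relaxation can beat many Lasserre levels [3]. We know of no earlier comparison of the higher levels of matrix lifting with vector lifting for the general GPP.

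### Main results and outline

Our starting point is that $\mathrm{GPP_{RS}}$ depends on $m$ only through $k$, $n$ and $\sum_i m_i^2$. We show that the higher levels have a similar weakness: they accept size vectors that share sufficiently many power sums with $m$.

In Section 2 we define the hierarchy $\mathrm{GPP}_t$. Its first level already dominates $\mathrm{GPP_{RS}}$ with all cuts from [19], and level $t$ contains *every* valid equation of degree at most $2t$. In Section 3 we construct feasible points from size vectors that need not be integral.

In Section 4 we prove that the first level $\ell(m)$ that dominates $\mathrm{GPP_{ZWN}}$ on all weighted graphs satisfies
$$
(d-3)/8\le \ell(m)\le\max\{1,2d-2\}
$$
for every $m$ with $d$ distinct entries (Theorem 6). We then give, for all $t$ and $\varepsilon>0$, an unweighted instance with $d=2t+3$ for which $\mathrm{GPP}_t=0$ and $\mathrm{GPP_{ZWN}}\ge(1-\varepsilon)|E|$ (Theorem 8).

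In Section 5 we consider the basic eigenvalue bound of Donath and Hoffman [6]. For $t\le ck$, the largest amount by which $\mathrm{GPP}_t$ can fall short of it, as a fraction of $n\Delta$, is
$$
\Theta\big(\min\{1,\sqrt{k/t^3}\}\big)
$$
(Theorems 10 and 13). The hard instances have at most $2k^5$ vertices, and $\mathrm{GPP}_t$ falls at least as far short of $\mathrm{GPP_{ZWN}}$ on them.

All lower bounds concern the hierarchy in $Y$. They are not size bounds for arbitrary SDP relaxations.

### Notation

We write $I$ and $J$ for the identity and all-ones matrices, $[k]=\{1,\dots,k\}$, and $z_+=\max\{z,0\}$. The falling factorial is $(z)_c=z(z-1)\cdots(z-c+1)$. The power sums of a vector $\mu$ are $\pi_j(\mu)=\sum_i\mu_i^j$. We set $m_{\le j}=m_1+\dots+m_{\min\{j,k\}}$. The maximum weighted degree of $G$ is $\Delta$, and $0=\lambda_1\le\dots\le\lambda_n\le2\Delta$ are the eigenvalues of $L$. Projectors are always orthogonal. The name of a relaxation also denotes its optimal value.

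## 2 The relaxations

In this section we recall the vector lifting and eigenvalue bounds, and define the hierarchy.

### 2.1 The improved Wolkowicz-Zhao relaxation

A feasible point of $\mathrm{GPP_{ZWN}}$, see [19, Section 2.1], is an entrywise nonnegative Gram matrix $Z$ of vectors $v_0$ and $v_{ai}$, $a\in V$, $i\in[k]$, such that
$$
\|v_0\|=1,\qquad \sum_i v_{ai}=v_0,\qquad \sum_a v_{ai}=m_iv_0,\qquad \langle v_{ai},v_{aj}\rangle=0\quad(i\ne j).
$$
Given $Z\succeq0$, these are linear conditions on $Z$. Let $Z^{(i)}=(\langle v_{ai},v_{bi}\rangle)_{a,b}$. The objective is $\frac12\operatorname{tr}(LY)$ with $Y=\sum_iZ^{(i)}$. We denote the compact convex set of these matrices $Y$ by $\mathcal Z_m$.

Put $p_{ai}=\langle v_0,v_{ai}\rangle=\|v_{ai}\|^2$. Then
$$
\sum_ip_{ai}=1,\qquad \operatorname{tr}Z^{(i)}=m_i,\qquad \sum_bZ^{(i)}_{ab}=m_ip_{ai}.\tag{1}
$$

We use the Donath-Hoffman bound in its basic Laplacian form, without diagonal perturbation:
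$$
\mathrm{DH}=\tfrac12\sum_{i=1}^km_i\lambda_i .
$$
The following lemma is a standard majorization argument.

**Lemma 1.** *Let $Y$ be symmetric with $\operatorname{tr}Y=n$, and let $\gamma\ge0$. Suppose that $\operatorname{tr}(\Pi Y)\le m_{\le j}+\gamma$ for all $j$ and all projectors $\Pi$ of rank $j$. Then $\frac12\operatorname{tr}(LY)\ge \mathrm{DH}-\gamma\Delta$. Moreover, $\mathrm{GPP_{ZWN}}\ge\mathrm{DH}$.*

*Proof.* Let $\Pi_j$ project onto the first $j$ eigenvectors of $L$. Summation by parts gives
$$
\tfrac12\operatorname{tr}(LY)-\mathrm{DH}=\tfrac12\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\big(m_{\le j}-\operatorname{tr}(\Pi_jY)\big)\ge-\gamma\Delta .
$$
Now let $Y\in\mathcal Z_m$. By (1), the symmetric matrix $\sum_iZ^{(i)}/m_i$ is doubly stochastic, so its eigenvalues are at most one. For a projector $\Pi$ of rank $j$, the numbers $w_i=\operatorname{tr}(\Pi Z^{(i)})/m_i$ therefore lie in $[0,1]$ and have sum at most $j$. Hence $\operatorname{tr}(\Pi Y)=\sum_im_iw_i\le m_{\le j}$. □

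### 2.2 The matrix lifting hierarchy

Regard $Y$ as a symmetric matrix of variables with unit diagonal, and let $r_a=\sum_by_{ab}$. On $\mathcal Y_m$, this is the size of the part that contains $a$.

For $t\ge1$, the relaxation $\mathrm{GPP}_t$ minimizes $\frac12\operatorname{tr}(L\Lambda(Y))$ over linear functionals $\Lambda$ on the polynomials of degree at most $2t$. Here $\Lambda$ acts on matrices entrywise. The constraints are as follows.

- **(M1)** $\Lambda(1)=1$, and $\Lambda(f)=0$ for every $f$ of degree at most $2t$ that vanishes on $\mathcal Y_m$.
- **(M2)** $\Lambda(g^2)\ge0$ whenever $\deg g\le t$.
- **(M3)** $\Lambda(w^{\mathrm T}(kY-J)w)\ge0$ for every vector $w$ of polynomials of degree at most $t-1$.
- **(M4)** $\Lambda(hg^2)\ge0$ whenever $\deg g\le t-1$ and $h$ is one of
$$y_{ab},\qquad 1+y_{bc}-y_{ab}-y_{ac},\qquad m_1-r_a,\qquad r_a-m_k .$$
- **(M5)** $\sum_{a<b,\ a,b\in\mathcal I}\Lambda(y_{ab})\ge1$ for every $\mathcal I\subseteq V$ with $|\mathcal I|=k+1$.

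Conditions (M1) and (M2) give the moment form of the theta body hierarchy [8] of $\mathcal Y_m$. Condition (M3) localizes the matrix inequality of $\mathrm{GPP_{RS}}$, as in [11]. Conditions (M4) and (M5) contain the cuts of [19], together with bounds on the row sums. The levels are nested, and $\Lambda(Y)$ is always feasible for $\mathrm{GPP_{RS}}$.

## 3 Partitions with fractional sizes

Finding distinct integer vectors with equal power sums is the Prouhet-Tarry-Escott problem [2]. Real solutions are much easier to find, and in this section we show that they suffice. We use a multivariate form of Grigoriev's knapsack functional [9]. The symmetry argument in Lemmas 2 and 3 follows ideas of Raymond et al. [18] and Potechin [16].

Let $W$ be a set of $N$ vertices. We consider real functions of a map $x:W\to[k]$. Let $x_{ai}$ be the indicator of $x(a)=i$, and let $s_i=\sum_ax_{ai}$. For $U\subseteq W$ and $\alpha\in[k]^U$, let $1_\alpha$ be the indicator of $x|_U=\alpha$, and let $c_i(\alpha)=|\alpha^{-1}(i)|$. We denote by $F_e$ the span of the functions $1_\alpha$ with $|U|\le e$.

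For $\mu\in\mathbb R^k$ with sum $N$, define a linear functional by
$$
E_\mu[1_\alpha]=\frac{\prod_i(\mu_i)_{c_i(\alpha)}}{(N)_{|U|}}.\tag{2}
$$
These values are consistent under summation over the value of one more vertex, because $\sum_i(\mu_i-c_i(\alpha))=N-|U|$. If $\mu$ is a nonnegative integer vector, then $E_\mu$ is the average over all maps with $s=\mu$.

For $|U|<N$, formula (2) gives
$$E_\mu[s_i1_\alpha]=c_i(\alpha)E_\mu[1_\alpha]+(\mu_i-c_i(\alpha))E_\mu[1_\alpha]=\mu_iE_\mu[1_\alpha].$$
By induction, every polynomial $P$ satisfies
$$
E_\mu[P(s)f]=P(\mu)E_\mu[f]\qquad\text{if } f\in F_e\text{ and } e+\deg P\le N.\tag{3}
$$

Fix $e$ with $3e\le N$. We call a function *simple* if it has the form
$$
g=\sum_{\alpha\in[k]^U}1_\alpha P_\alpha(s),\qquad |U|=e,\quad \deg P_\alpha\le e.
$$
For such a function, (3) yields
$$
E_\mu[g^2]=\sum_\alpha E_\mu[1_\alpha]\,P_\alpha(\mu)^2.\tag{4}
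$$

**Lemma 2.** *Every subspace of $F_e$ that is invariant under the permutations of $W$ is spanned by simple functions.*

*Proof.* Orthogonal projection onto the subspace, for the standard inner product, commutes with permutations. The projections of the functions $1_\beta$, with $\beta\in[k]^U$ and $|U|=e$, span the subspace. Each of them lies in $F_e$ and is invariant under the permutations that fix $U$ pointwise.

After we fix $x|_U=\alpha$, such a function equals its average over the permutations of $W\setminus U$. The average of an indicator $1_{\beta'}$ on $u\le e$ vertices outside $U$ is
$$\prod_i(s_i-c_i(\alpha))_{c_i(\beta')}\big/(N-e)_u,$$
which is a polynomial of degree at most $e$ in $s$. □

**Lemma 3.** *Suppose that $3e\le N$ and that each $\mu_i$ is a nonnegative integer or is at least $e$. Then $E_\mu[g^2]\ge0$ for all $g\in F_e$.*

*Proof.* The quadratic form $E_\mu[g^2]$ on $F_e$ is permutation invariant, and so are its eigenspaces. By Lemma 2, an eigenspace with a negative eigenvalue would contain a nonzero simple function. But all terms in (4) are nonnegative. □

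From now on we also regard polynomials in $Y$ as functions of $x:V\to[k]$, through $y_{ab}=\sum_ix_{ai}x_{bi}$. A polynomial of degree $j$ becomes an element of $F_{2j}$.

**Lemma 4.** *Let $n\ge8t$, and let $m'\in\mathbb R^k$ satisfy $\pi_j(m')=\pi_j(m)$ for $1\le j\le4t+1$. If $f$ has degree at most $2t$ and vanishes on $\mathcal Y_m$, then $E_{m'}[f^2]=0$.*

*Proof.* Since $E_m[f^2]=0$, it suffices to show that $E_m$ and $E_{m'}$ agree on every monomial of degree at most $4t$. Such a monomial is $\prod_{ab\in H}y_{ab}$ for a graph $H$ with at most $4t$ edges and $8t$ vertices. Both functionals are permutation invariant. We may thus replace the monomial by its sum over all injective maps from the vertices of $H$ to $V$.

By inclusion-exclusion, this sum is a linear combination of the corresponding sums over *all* maps, taken for graphs $H'$ obtained from $H$ by identifying vertices. The sum for $H'$ equals $\prod_C\pi_{|C|}(s)$, where $C$ runs over the components of $H'$. Each component has at most $4t+1$ vertices, and the product has degree at most $8t$. The claim follows from (3). □

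To obtain useful feasible points we also fix the parts of some vertices. Let $U_1,\dots,U_k\subseteq V$ be disjoint, let $W$ be the set of remaining vertices, and put $\mu_i=m'_i-|U_i|$. Define $\Lambda$ by setting $x(a)=i$ for $a\in U_i$ and then applying $E_\mu$ on $W$.

**Proposition 5.** *Let $m'\in[m_k,m_1]^k$ satisfy $\pi_j(m')=\pi_j(m)$ for $1\le j\le4t+1$. Suppose that $|W|\ge12t$ and that each $\mu_i$ is a nonnegative integer or is at least $4t$. Then $\Lambda$ satisfies (M1)–(M4) for the size vector $m$.*

*Proof.* Take $e=4t$. Lemma 3 shows that $\Lambda$ is nonnegative on squares of elements of $F_e$. This proves (M2). It also proves (M3), by the identity from [19, Proposition 6],
$$
w^{\mathrm T}(kY-J)w=\sum_{i<j}\Big(\sum_a(x_{ai}-x_{aj})w_a\Big)^2.
$$
The first two choices of $h$ in (M4) are nonnegative functions of at most three vertices, so $\sqrt h\,g\in F_{2t+1}\subseteq F_e$. Let $s_i$ now count vertices in all of $V$. From $r_a=\sum_ix_{ai}s_i$ and (3) we get
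$$
\Lambda\big((m_1-r_a)g^2\big)=\sum_i(m_1-m_i')\,\Lambda\big((x_{ai}g)^2\big)\ge0 .
$$
The case $h=r_a-m_k$ is analogous.

It remains to prove (M1). Clearly $\Lambda(1)=1$. The polynomials $f$ in (M1) give a permutation invariant subspace of $F_e$ on $[k]^V$. By Lemma 2 we may assume that $f=\sum_\alpha1_\alpha P_\alpha(s)$ is simple. Lemma 4 and (4) give
$$
\sum_\alpha P_\alpha(m')^2\prod_i(m_i')_{c_i(\alpha)}=0,
$$
and every term is nonnegative. So for each $\alpha$, either $P_\alpha(m')=0$ or some $m'_i$ is an integer smaller than $c_i(\alpha)$.

In the second case $\mu_i$ is a nonnegative integer. Then $\alpha$ either disagrees with the fixed vertices or sends more than $\mu_i$ vertices of $W$ to $i$. Either way $\Lambda(1_\alpha)=0$. By (3), $\Lambda(f)=\sum_\alpha\Lambda(1_\alpha)P_\alpha(m')=0$. □

## 4 Comparison with vector lifting

In this section we determine, up to a constant factor, the level at which the hierarchy dominates vector lifting. We then show how large the gap can be below that level.

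### 4.1 The number of distinct sizes

Let $\ell(m)$ be the least $t\ge 1$ such that $\mathrm{GPP}_t\ge\mathrm{GPP_{ZWN}}$ for all graphs on $V$ with nonnegative weights.

**Theorem 6.** *If $m$ has $d$ distinct entries, then $(d-3)/8\le\ell(m)\le\max\{1,2d-2\}$.*

*Proof.* We first prove the upper bound. Let $t=\max\{1,2d-2\}$, and let $k_i$ be the multiplicity of $m_i$ in $m$. By Lagrange interpolation in $r_a$, the indicator $\chi_{ai}$ of $r_a=m_i$ is a polynomial of degree $d-1$ on $\mathcal Y_m$.

Given $Y\in\mathcal Y_m$, label its parts uniformly at random so that part $i$ has size $m_i$. Let $Z(Y)$ be the second moment matrix of the vector $(1,(x_{ai}))$. It is feasible for $\mathrm{GPP_{ZWN}}$, and $\sum_iZ^{(i)}(Y)=Y$. Its first column is $z=(1,(\chi_{ai}/k_i))$, and its other entries are
$$
Z_{ai,bj}=\begin{cases}
\chi_{ai}y_{ab}/k_i & i=j,\\
(\chi_{ai}\chi_{bi}-\chi_{ai}y_{ab})/(k_i(k_i-1)) & i\ne j,\ m_i=m_j,\\
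\chi_{ai}\chi_{bj}/(k_ik_j) & m_i\ne m_j.
\end{cases}
$$

Let $\Lambda$ be feasible for $\mathrm{GPP}_t$. By (M1), $\Lambda(Z(Y))$ satisfies the linear equations of $\mathrm{GPP_{ZWN}}$, and its diagonal blocks sum to $\Lambda(Y)$. Each entry of $Z(Y)$ is a positive multiple of a $0/1$-valued polynomial of degree at most $t$. Such a polynomial equals its square on $\mathcal Y_m$, so $\Lambda(Z(Y))\ge0$.

The matrix $Z(Y)-zz^{\mathrm T}$ is block diagonal. It has one nonzero block for each size with $k_i\ge2$, namely
$$
\frac{I_{k_i}-J_{k_i}/k_i}{k_i-1}\otimes C^{(i)},\qquad C^{(i)}_{ab}=\chi_{ai}y_{ab}-\chi_{ai}\chi_{bi}/k_i .
$$
Up to zero rows and columns and a reordering, $C^{(i)}=(I_{k_i}-J_{k_i}/k_i)\otimes J_{m_i}$. Hence $C^{(i)}=(C^{(i)})^2/m_i$ on $\mathcal Y_m$. The entries of $z$ and $C^{(i)}$ have degree at most $t$, so (M1) and (M2) give $\Lambda(Z(Y))\succeq0$. Thus $\Lambda(Y)\in\mathcal Z_m$.

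For the lower bound it suffices to show that $\ell(m)>t$ whenever $t\ge1$ and $d\ge8t+4$. List the distinct sizes increasingly, and select one part of each size in positions $4t+2,\dots,8t+3$. These $4t+2$ sizes are at least $4t+2$ and lie strictly between $m_k$ and $m_1$. Obtain $m'$ from $m$ by replacing them with the roots of
$$
\prod_{i\text{ selected}}(z-m_i)+\delta .
$$
For small $\delta\ne0$ the roots are real, nonintegral, and close to the selected sizes. By Newton's identities, the first $4t+1$ power sums are unchanged.

Choose distinct vertices $a_1,\dots,a_k$ and put $U_i=\{a_i\}$. Since $n-k\ge\binom d2\ge12t$, Proposition 5 applies.

We check (M5). If $\mathcal I$ has exactly one vertex in $W$, then its sum is identically one. Otherwise $\mathcal I$ contains three vertices of $W$, or it contains two vertices of $W$ and one of $a_1,a_2$. At $\delta=0$, the functional $\Lambda$ is a probability distribution under which these three vertices lie in one part with positive probability. The inequality for $\mathcal I$ is therefore strict at $\delta=0$, and it holds for small $\delta$.

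Suppose that $Y'=\Lambda(Y)$ belongs to $\mathcal Z_m$. We have $y'_{a_ia_j}=0$ for $i\ne j$. By nonnegativity, the vectors $v_{a_1l},\dots,v_{a_kl}$ are pairwise orthogonal for each $l$, and so
$$
0\le\Big\|v_0-\sum_iv_{a_il}\Big\|^2=1-\sum_ip_{a_il}.
$$
Together with (1), this shows that the $k\times k$ matrix $(p_{a_il})$ is doubly stochastic. Row $a_i$ of $Y'$ has sum $m'_i$, so (1) gives $m'_i=\sum_lp_{a_il}m_l$. Hence
$$
\pi_2(m')=\sum_i\Big(\sum_lp_{a_il}m_l\Big)^2\le\sum_{i,l}p_{a_il}m_l^2=\pi_2(m).
$$
Equality holds, so by strict convexity each $m'_i$ is an entry of $m$. This is a contradiction.

Thus there is a symmetric $A$ with $\operatorname{tr}(AY')>\max\{\operatorname{tr}(AY):Y\in\mathcal Z_m\}$. The matrix $Y'$ and all matrices in $\mathcal Z_m$ have unit diagonal and entry sum $\pi_2(m)$. We may therefore assume that $A$ has zero diagonal and nonnegative entries. For the graph with these weights, $\operatorname{tr}(LY)=\operatorname{tr}(AJ)-\operatorname{tr}(AY)$, and so $\mathrm{GPP}_t<\mathrm{GPP_{ZWN}}$. □

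A size vector with sum $n$ satisfies $d(d+1)/2\le n$, and the largest such $d$ is attained. This gives the following corollary.

**Corollary 7.** *The maximum of $\ell(m)$ over all size vectors with sum $n$ is $\Theta(\sqrt n)$.*

### 4.2 Instances with an almost maximal gap

The next construction uses geometrically growing sizes with matching moments. Raskhodnikova et al. [17] used this idea for lower bounds on estimating the support size of a distribution.

**Theorem 8.** *For every $t\ge1$ and $\varepsilon>0$ there are a size vector with $2t+3$ distinct entries and an unweighted graph $G=(V,E)$, $E\neq\emptyset$, such that*
$$
\mathrm{GPP}_t=0\qquad\text{and}\qquad\mathrm{GPP_{ZWN}}\ge(1-\varepsilon)|E|.
$$
*The first value remains zero after adding any constraints that hold for all partitions into $k$ parts with sizes in $[m_k,m_1]$.*

*Proof.* Let $K$ be a large integer, and write
$$
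\prod_{j=0}^{4t+2}(z+K^j)=\sum_{i=0}^{4t+3}b_iz^i .
$$
Let $m$ have $b_i$ parts of size $K^i$ for each odd $i$. Let $m'$ have $b_i$ parts of size $K^i$ for each even $i$. Add one part of size one to each vector. Substituting $z=-K^j$ shows that $m$ and $m'$ have the same number of parts and the same first $4t+2$ power sums. Moreover, $m$ has $2t+3$ distinct entries, and the entries of $m'$ lie in $[m_k,m_1]$.

Fix $Y'\in\mathcal Y_{m'}$. Split each of its parts of size at least $K^2$ into cliques on $K^2$ vertices, and leave the other $b_0+1$ vertices isolated. This defines $G$. By Lemma 4, every polynomial $f$ in (M1) vanishes on $\mathcal Y_{m'}$. Evaluation at $Y'$ is therefore feasible for $\mathrm{GPP}_t$ and for the additional constraints. Its objective value is zero.

We have $\sum_ib_iK^i=2(n-1)$. The numbers $b_iK^i/(2(n-1))$ form the distribution of a sum of independent Bernoulli variables with means $K/(K+K^j)$, $0\le j\le 4t+2$. Consequently
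$$
b_0\le\frac{n-1}{K+1},\qquad \sum_{i\ge3}b_iK^i\le2n\sum_{j\ge2}K^{1-j}=\frac{2n}{K-1}.
$$
Let $Y\in\mathcal Z_m$. By (1), $Z^{(i)}\ge0$ gives $\operatorname{tr}(AZ^{(i)})\le m_i^2$, and $Z^{(i)}\succeq0$ gives $\operatorname{tr}(AZ^{(i)})\le(K^2-1)m_i$. We use the first bound if $m_i\le K$ and the second otherwise. Then
$$
\operatorname{tr}(AY)\le Kn+2(K+1)n,\qquad\text{while}\qquad 2|E|=(K^2-1)(n-b_0-1).
$$
Hence $\frac12\operatorname{tr}(LY)=|E|-\frac12\operatorname{tr}(AY)\ge(1-O(1/K))|E|$. □

## 5 Comparison with the Donath-Hoffman bound

By Lemma 1 and Theorem 6, the hierarchy dominates $\mathrm{DH}$ from level $2k-2$ on. In this section we determine how fast it approaches $\mathrm{DH}$ at levels up to a constant fraction of $k$.

### 5.1 The upper bound

We use two classical facts on moments.

**(F1)** Suppose that a linear functional on univariate polynomials of degree at most $2t$ is nonnegative on those that are nonnegative on $[0,\infty)$. Then, in degrees at most $2t-2$, it is integration against a measure on $[0,\infty)$; see [4].

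**(F2)** Let $\rho$ be a probability measure on $\mathbb R$ with at least $t+1$ support points and orthonormal polynomials $Q_0,\dots,Q_t$. If $\rho'$ has the same moments up to degree $2t$, then the two distribution functions differ at $x$ by at most
$$\omega(x)=\Big(\sum_{j=0}^tQ_j(x)^2\Big)^{-1}.$$
This follows from the Chebyshev-Markov-Stieltjes inequalities; see [1, Chapter 2, Section 5].

On a fixed interval, $t$ matching moments give Wasserstein distance $O(1/t)$, see e.g. [13]. Here we need an estimate in terms of the number of parts. Its proof is a quantitative form of Carleman's condition [1], and is related to the estimates of Jitomirskaya and Last [12].

**Lemma 9.** *Let $t\ge3$, and let $\nu$ be a measure on $[0,\infty)$ with $\int x^j\,d\nu=\pi_j(m)$ for $1\le j\le2t-2$. Then for every $\tau>0$,*
$$
\int(x-\tau)_+\,d\nu\le\sum_i(m_i-\tau)_++60\,n\sqrt{k/t^3}.
$$

*Proof.* Let $\rho$ put mass $m_i/(2n)$ at each of $\pm\sqrt{m_i}$, for every $i$. Let $\rho'$ be the symmetric probability measure obtained from $x\,d\nu(x)/n$ under $u=\pm\sqrt x$. Their moments agree up to degree $4t-5\ge2t$. With $\psi(u)=(1-\tau/u^2)_+$ and $\psi(0)=0$, we must show that
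$$\int\psi\,d(\rho'-\rho)\le60\sqrt{k/t^3}.$$

Suppose that $\rho$ has at most $t$ support points. Integrating the square of the monic polynomial with these roots shows that $\rho'$ is supported on them, and interpolation gives $\rho'=\rho$. We may therefore assume that (F2) applies.

Let $a_1,\dots,a_t>0$ be the coefficients in the recurrence $uQ_j=a_{j+1}Q_{j+1}+a_jQ_{j-1}$. Multiplication by $u$ on $L^2(\rho)$ has squared Frobenius norm at most $2\sum_i m_i=2n$. Each $a_j$ occurs twice in its matrix in the basis of orthonormal polynomials. Hence $\sum_ja_j^2\le n$, and the inequality between the harmonic and quadratic means gives
$$
\eta_0:=\Big(\sum_{j=1}^t\frac1{a_j}\Big)^{-1}\le\sqrt{n/t^3}.
$$

Fix $x\in\mathbb R$ and take the following convex combination of reproducing kernels:
$$
g(u)=\sum_{j=1}^t\frac{\eta_0}{a_j}\sum_{l<j}Q_l(x)Q_l(u).
$$
Then $\int g\,d\rho=1$ and $\int g^2d\rho\le1/\omega(x)$. The Christoffel-Darboux formula gives
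$$
(u-x)g(u)=\eta_0\sum_{j=1}^t\big(Q_{j-1}(x)Q_j(u)-Q_j(x)Q_{j-1}(u)\big).
$$
With $\eta=2\eta_0$, it follows that $\int(u-x)^2g^2d\rho\le\eta^2/\omega(x)$. We apply the Cauchy-Schwarz inequality to $\int g\,d\rho=1$ with the weight $(u-x)^2+\eta^2$, and obtain
$$
\omega(x)\le2\int\frac{\eta^2}{(u-x)^2+\eta^2}\,d\rho(u).\tag{5}
$$

We have $|\psi'(x)|\le2/|x|$ and $\int|\psi'|=2$. For $u\neq0$, splitting the integral at $|x|=|u|/2$ gives
$$
\int|\psi'(x)|\frac{\eta^2}{(u-x)^2+\eta^2}\,dx\le\frac{4\pi\eta}{|u|}+\frac{2\eta}{|u|}.
$$
Also $\int|u|^{-1}d\rho=\sum_i\sqrt{m_i}/n\le\sqrt{k/n}$. Integration by parts, (F2) and (5) now yield
$$
\int\psi\,d(\rho'-\rho)\le\int|\psi'(x)|\,\omega(x)\,dx\le(8\pi+4)\eta\sqrt{k/n}\le(16\pi+8)\sqrt{k/t^3}.
$$
Since $16\pi+8<60$, the lemma is proved. □

**Theorem 10.** *For every size vector, every graph with nonnegative weights, and every $t\ge1$,*
$$
\mathrm{GPP}_t\ge\mathrm{DH}-60\,n\Delta\sqrt{k/t^3}.
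$$

*Proof.* Let $\Lambda$ be feasible. We verify the hypothesis of Lemma 1 for $\Lambda(Y)$ with $\gamma=60n\sqrt{k/t^3}$. Let $\Pi$ be a projector of rank $j\ge1$. Since $\operatorname{tr}(\Pi\Lambda(Y))\le n$, we may assume that $j<k$ and $t\ge3$.

A polynomial $f$ of degree at most $2t$ that is nonnegative on $[0,\infty)$ can be written as $\sigma_0+x\sigma_1$. Here $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $2t$ and $2t-2$. Since $kY=(kY-J)+J$, conditions (M2) and (M3) imply that $\Lambda(f(Y))\succeq0$, where $f(Y)$ is the matrix polynomial.

Thus (F1) applies to the functionals $\operatorname{tr}(\Pi\Lambda(f(Y)))$ and $\operatorname{tr}((I-\Pi)\Lambda(f(Y)))$. Let $\nu_1$ and $\nu_2$ be the resulting measures. The first has total mass $j$. On $\mathcal Y_m$ we have $\operatorname{tr}Y^l=\pi_l(m)$ for $l\ge1$. So by (M1), Lemma 9 applies to $\nu=\nu_1+\nu_2$. With $\tau=m_j$ we get
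$$
\operatorname{tr}(\Pi\Lambda(Y))=\int x\,d\nu_1\le j\tau+\int(x-\tau)_+d\nu\le m_{\le j}+\gamma .\qquad\square
$$

### 5.2 The lower bound

We need two vectors of length $k$ with equal power sums and substantially different distributions of entries. We start with real multiplicities, round them, and repair the power sums by moving a small number of additional entries. The repair is an equal-weight quadrature problem, see [7] for general results. The following version, which uses the classical device of self-inversive polynomials, is sufficient here.

Let $T\ge1$ be an integer, $M=8T$, and $\theta_l=2\pi l/M$ for $l\in\mathbb Z_M$.

**Lemma 11.** *Let $g(z)=\sum_{j\ge1}g_jz^j$ be a complex polynomial with $|g|\le1/5$ on the unit circle. Then there are angles $\varphi_l$, $l\in\mathbb Z_M$, with $|\varphi_l-\theta_l|<\pi/M$ and*
$$\sum_le^{\mathrm ij\varphi_l}=-jg_j\qquad(1\le j\le T).$$

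*Proof.* Let $f=e^g=\sum_jf_jz^j$, so that $|f-1|<1/4$ on the circle. The Fejér means $f^{[r]}=\sum_{j<r}(1-j/r)f_jz^j$ satisfy the same bound. Hence $h=2f^{[2T]}-f^{[T]}$ satisfies $|h-1|<3/4$ on the circle. It has degree less than $2T$ and agrees with $f$ modulo $z^{T+1}$.

The polynomial $P(z)=h(z)-z^M\overline{h(1/\bar z)}$ has degree $M$ and also agrees with $f$ modulo $z^{T+1}$. It vanishes at $e^{-\mathrm i\varphi}$ whenever
$$M\varphi+2\arg h(e^{-\mathrm i\varphi})=2\pi l.$$
Since $|\arg h|<\pi/2$, this equation has a solution $\varphi_l$ with $|\varphi_l-\theta_l|<\pi/M$. These solutions give $M$ distinct roots, so $P(z)=\prod_l(1-ze^{\mathrm i\varphi_l})$. Comparing the first $T$ Taylor coefficients of $\log P$ and $g$ proves the lemma. □

For a vector or multiset $\xi$, write $\Psi_\xi(\tau)=\sum_i\min\{\xi_i,\tau\}$.

**Lemma 12.** *There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Let $k\ge C_0T$ and $q=\lceil\sqrt{T^3/k}\,\rceil$. Then there are $\xi,\xi'\in[0,1]^k$ and $0\le\tau\le q^2/T^2$ such that*

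1. *the entries of $\xi$ are multiples of $k^{-4}$ and include $0$ and $1$;*
2. *$\pi_j(\xi)=\pi_j(\xi')$ for $1\le j\le T$;*
3. *$\pi_1(\xi)\le C_0kq^2/T^2$;*
4. *$\Psi_\xi(\tau)-\Psi_{\xi'}(\tau)\ge c_0kq/T^2$.*

*Proof.* All implied constants are absolute. Let $\kappa=\lfloor c_1k\rfloor$. We choose the constant $c_1>0$ small, and then $C_0$ large. Note that $1\le q\le T$.

*The multiplicities.* Put
$$
D_l=\kappa\left(\frac{\sin(T(\theta_l-\theta_q)/2)}{T\sin((\theta_l-\theta_q)/2)}\right)^4,\qquad
w_l=\lfloor D_{l-1}\rfloor+2\lfloor D_l\rfloor+\lfloor D_{l+1}\rfloor,
$$
where $D_q=\kappa$. Then $D_l=O(\kappa(1+|l-q|)^{-4})$, with cyclic distance on $\mathbb Z_M$.

The numbers $D_l$ are the values at $\theta_l$ of a trigonometric polynomial of degree $2T-2$. Since $M/2=4T$, it follows that $\sum_l(-1)^lD_le^{\mathrm ij\theta_l}=0$ for $0\le j\le T$. With $\epsilon_l=(-1)^l(\lfloor D_l\rfloor-D_l)\in[-1,1]$, we obtain
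$$
\beta_j:=\sum_l(-1)^lw_le^{\mathrm ij\theta_l}=4\sin^2(\pi j/M)\sum_l\epsilon_le^{\mathrm ij\theta_l}\qquad(0\le j\le T).\tag{6}
$$

Let $\zeta(\theta)=\sin^2(\theta/2)$ and $\zeta_l=\zeta(\theta_l)$. Let the multiset $\mathcal A$ contain $w_l$ copies of $\zeta_l$ for each even $l$, and define $\mathcal B$ in the same way for odd $l$. Since $\beta_0=0$, they have the same cardinality. By the decay of $D_l$, this cardinality is $O(\kappa)$, and both multisets have sum $O(\kappa q^2/T^2)$.

*The threshold.* Let
$$\delta=\zeta_q-\zeta_{q-1}=\sin(\pi/M)\sin((2q-1)\pi/M)\ge q/(16T^2).$$
By convexity of $\zeta$ on $[0,\pi/2]$, every value $\zeta_l\ne\zeta_q$ is at distance at least $\delta$ from $\zeta_q$. The value $\zeta_q$ occurs at least $2\kappa$ times in one multiset and does not occur in the other. So the second difference of $\Psi_{\mathcal A}-\Psi_{\mathcal B}$ at $\zeta_q$, with step $\delta$, has absolute value at least $2\kappa\delta$. After interchanging $\mathcal A$ and $\mathcal B$ if necessary, some $\tau\in\{\zeta_q,\zeta_q\pm\delta\}$ satisfies
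$$
\Psi_{\mathcal A}(\tau)-\Psi_{\mathcal B}(\tau)\ge\kappa\delta/2\ge\kappa q/(32T^2).\tag{7}
$$
Here $0\le\tau\le\zeta_{q+1}\le q^2/T^2$.

*The error to be repaired.* Consider
$$H(z)=\sum_{j=1}^M\frac{4\sin^2(\pi j/M)}{j}\,z^j.$$
The function $4\sin^2(\pi y)/y$ is smooth on $[0,1]$ and vanishes at both ends. Hence the coefficient sequence of $H$, extended by zeros, has $\ell_1$-norm $O(1)$, and its second difference has $\ell_1$-norm $O(M^{-2})$. Multiplying $H$ by $(1-z)^2$, we find
$$|H(e^{\mathrm i\varphi})|=O(\min\{1,(M\varphi)^{-2}\})\qquad(|\varphi|\le\pi).$$
Therefore $\Gamma(z)=\sum_l\epsilon_lH(ze^{\mathrm i\theta_l})$ is bounded on the circle by an absolute constant $C_1$. By (6), its coefficient of $z^j$ is $\beta_j/j$ for $1\le j\le T$. Put $R=\lceil5(C_1+1)\rceil$.

*The two vectors.* Form a vector of length $k$ from $\mathcal A$, $R$ copies of $(\zeta_l)_{l\in\mathbb Z_M}$, and zeros. This is possible by the choice of $c_1$ and $C_0$. Round its entries down to multiples of $k^{-4}$, and call the result $\xi$. Since $\zeta_0=0$ and $\zeta_{M/2}=1$, property 1 holds.

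Let $\mathcal T_j$ be the Chebyshev polynomial, so that $\mathcal T_j(1-2\zeta(\theta))=\cos j\theta$. Since $|\mathcal T_j'|\le j^2$ on $[-1,1]$, the rounding changes $\sum_i\mathcal T_j(1-2\xi_i)$ by a number $\delta_j$ with $|\delta_j|\le2j^2/k^3$. In particular, $\sum_{j\le T}|\delta_j|/j\le1$. We can thus apply Lemma 11 to
$$
g(z)=-\frac1R\Big(\pm\Gamma(z)+\sum_{j=1}^T\frac{\delta_j}{j}z^j\Big),
$$
where the minus sign is taken if $\mathcal A$ and $\mathcal B$ were interchanged. Form $\xi'$ from $\mathcal B$, $R$ copies of $(\zeta(\varphi_l))_l$, and as many zeros as were added to $\xi$.

For $1\le j\le T$ we have $\sum_l\cos j\theta_l=0$ and $R\sum_l\cos j\varphi_l=\pm\operatorname{Re}\beta_j+\delta_j$. So $\xi$ and $\xi'$ have the same Chebyshev sums up to degree $T$, which proves property 2. Property 3 follows from $\pi_1(\xi)=O(\kappa q^2/T^2+T)$ and $T\le kq^2/T^2$.

Finally, $\min\{\zeta(\theta),\tau\}$ has total variation at most $2\tau$ on the circle, and the arcs between $\theta_l$ and $\varphi_l$ are disjoint. By (7),
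$$
\Psi_\xi(\tau)-\Psi_{\xi'}(\tau)\ge\frac{\kappa q}{32T^2}-\frac{2Rq^2}{T^2}-\frac1{k^3}.
$$
Since $q\le T\le k/C_0$, this is at least $\kappa q/(64T^2)$ for large $C_0$. This proves property 4. □

**Theorem 13.** *There is an absolute constant $c>0$ with the following property. For all $k$ and $1\le t\le ck$ there are a size vector with $k$ parts and sum $n\le2k^5$, and a graph with nonnegative weights and $\Delta\le1$, such that*
$$
\mathrm{GPP_{ZWN}}-\mathrm{GPP}_t\ \ge\ \mathrm{DH}-\mathrm{GPP}_t\ \ge\ c\,n\min\{1,\sqrt{k/t^3}\}.
$$

*Proof.* The first inequality is part of Lemma 1. Apply Lemma 12 with $T=4t+1$, and put
$$
m_i=k^4\xi_i+2k,\qquad m'_i=k^4\xi'_i+2k,\qquad \tau^*=k^4\tau+2k,
$$
with $m$ sorted decreasingly. Then $m$ is integral, $n\le2k^5$, and $m'\in[m_k,m_1]^k$. The first $4t+1$ power sums of $m$ and $m'$ agree. Properties 3 and 4 give
$$
n=O(k^5q^2/T^2),\qquad
\gamma:=\sum_i(m'_i-\tau^*)_+-\sum_i(m_i-\tau^*)_+\ge c_0k^5q/T^2.\tag{8}
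$$
Let $S=\{i:m'_i>\tau^*\}$ and $j=|S|$. Since $m_{\le j+1}\le(j+1)\tau^*+\sum_i(m_i-\tau^*)_+$, we have
$$
\sum_{i\in S}m'_i\ge m_{\le j+1}+\gamma-\tau^*.\tag{9}
$$

Choose disjoint sets $U_i$ of size $\lfloor m'_i\rfloor-k-1$ for $i\in S$, and let $U_i=\emptyset$ otherwise. Then $\mu_i\ge k+1$ for all $i$, so Proposition 5 applies. By (2), the resulting functional $\Lambda$ restricts to a probability distribution on any $k+1$ vertices. Hence (M5) holds as well.

Let $G$ consist of cliques on the sets $U_i$, $i\in S$, and on $W$. In a clique on $r$ vertices, give each edge weight $1/r$. Then $\Delta\le1$, and $L=I-\Pi$ for a projector $\Pi$ of rank $j+1$. It follows that $\mathrm{DH}=\frac12(n-m_{\le j+1})$.

The matrix $\Lambda(Y)$ is nonnegative and equals one on each $U_i\times U_i$. Therefore
$$
\operatorname{tr}(\Pi\Lambda(Y))\ge\sum_{i\in S}|U_i|\ge\sum_{i\in S}m'_i-k(k+2).
$$
Together with (9), this gives
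$$
\mathrm{DH}-\mathrm{GPP}_t\ge\tfrac12\big(\gamma-\tau^*-k(k+2)\big).
$$
We have $\tau^*\le k^4q/T+2k$. By (8), the right-hand side is therefore at least $\gamma/4$ when $T/k$ is below a suitable absolute constant. Finally, (8) gives $\gamma=\Omega(n/q)$, and $1/q\ge\frac12\min\{1,\sqrt{k/T^3}\}$ with $T\le5t$. □

## 6 Conclusion

We have shown that the number of distinct part sizes determines, up to a constant factor, how many levels of the matrix lifting hierarchy are needed to dominate the improved Wolkowicz-Zhao relaxation. Equipartition, where the two basic relaxations coincide, is one extreme. At the other extreme $\Theta(\sqrt n)$ levels are needed. No fixed level guarantees any positive fraction of the vector lifting bound.

To come within $\varepsilon n\Delta$ of the basic Donath-Hoffman bound on all instances, for a fixed small $\varepsilon$ and large $k$, it is necessary and sufficient to use $\Theta(k^{1/3})$ levels. Our lower bound on the gap also holds for $\mathrm{GPP_{ZWN}}$, but the matching upper bound is proved only for $\mathrm{DH}$. Whether Theorem 10 holds with $\mathrm{GPP_{ZWN}}$ in place of $\mathrm{DH}$, up to the constant, remains open.

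## References

[1] N.I. Akhiezer. *The classical moment problem and some related questions in analysis.* Oliver & Boyd, Edinburgh, 1965.

[2] P. Borwein and C. Ingalls. The Prouhet-Tarry-Escott problem revisited. *Enseign. Math.*, 40:3–27, 1994.

[3] G. Braun, S. Pokutta, and A. Roy. Strong reductions for extended formulations. arXiv:1512.04932.

[4] R.E. Curto and L.A. Fialkow. An analogue of the Riesz-Haviland theorem for the truncated moment problem. *J. Funct. Anal.*, 255:2709–2731, 2008.

[5] F. de Meijer, R. Sotirov, A. Wiegele, and S. Zhao. Partitioning through projections: strong SDP bounds for large graph partition problems. arXiv:2205.06788.

[6] W.E. Donath and A.J. Hoffman. Lower bounds for the partitioning of graphs. *IBM J. Res. Develop.*, 17:420–425, 1973.

[7] S. Gilboa and R. Peled. Chebyshev-type quadratures for doubling weights. *Constr. Approx.*, 45:193–216, 2017.

[8] J. Gouveia, P.A. Parrilo, and R.R. Thomas. Theta bodies for polynomial ideals. *SIAM J. Optim.*, 20:2097–2118, 2010.

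[9] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10:139–154, 2001.

[10] V. Guruswami, A.K. Sinop, and Y. Zhou. Constant factor Lasserre integrality gaps for graph partitioning problems. arXiv:1202.6071.

[11] D. Henrion and J.B. Lasserre. Convergent relaxations of polynomial matrix inequalities and static output feedback. *IEEE Trans. Automat. Control*, 51:192–202, 2006.

[12] S. Jitomirskaya and Y. Last. Power-law subordinacy and singular spectra I. Half-line operators. *Acta Math.*, 183:171–189, 1999.

[13] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45:2218–2247, 2017.

[14] O. Kuryatnikova, R. Sotirov, and J. Vera. The maximum $k$-colorable subgraph problem and related problems. arXiv:2001.09644.

[15] J.B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11:796–817, 2001.

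[16] A. Potechin. Sum of squares lower bounds from symmetry and a good story. arXiv:1711.11469.

[17] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39:813–842, 2009.

[18] A. Raymond, J. Saunderson, M. Singh, and R.R. Thomas. Symmetric sums of squares over $k$-subset hypercubes. arXiv:1606.05639.

[19] R. Sotirov. An efficient semidefinite programming relaxation for the graph partition problem. *INFORMS J. Comput.*, 26:16–30, 2014. Numbered statements refer to the preprint of August 28, 2012.

[20] R. Sotirov. Graph bisection revisited. arXiv:1611.07382.

[21] E.R. van Dam and R. Sotirov. Semidefinite programming and eigenvalue bounds for the graph partition problem. *Math. Program.*, 151:379–404, 2015.

[22] H. Wolkowicz and Q. Zhao. Semidefinite programming relaxations for the graph partitioning problem. *Discrete Appl. Math.*, 96/97:461–479, 1999.
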